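# Proxy Voting with Incomplete Votes: Short Proofs and a Correction for a Single Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approval elections in which voters know only part of their preferences and delegate to a proxy who agrees with them by a margin of at least $k$. For $n$ voters and one proxy, Amanatidis, Filos-Ratsikas, Lazos, Markakis and Papasotiropoulos show that the approximation ratio is $\Omega(n)$ when $k>0$. They also state an upper bound of $\min\{n,3n(k+2)/(2|S|)\}$, where $S$ is a largest set of voters informed about exactly the same proposals. We give a short proof of the lower bound. We then prove the upper bound by one counting argument, with $k+3$ in place of $3(k+2)/2$, provided that $S$ contains no *inert* voter. Such a voter knows at most $k+1$ proposals, including the optimal one, and rejects them all. Without this proviso the original statement is false for every $k\ge1$. When all voters are informed about the same proposals no proviso is needed, and the worst-case ratio is exactly $k+2$ for every $k\geq1$.

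**Keywords:** Computational Social Choice; Proxy Voting; Incomplete Preferences

## 1 Introduction

When a community chooses among thousands of proposals, as in blockchain governance, each voter can examine only a few of them. A proposal that nearly everyone would support may then lose because nobody has read it. Delegation offers a way out, since a well-informed proxy can vote for that proposal on behalf of others. To gain their trust, however, the proxy must agree with them on the proposals they do know, and the endorsements made for this purpose can elect the wrong winner.

Amanatidis et al. (2023) formalized this tension and bounded the quality of the outcome that proxies can secure. Our aim is to find the elementary reasons behind their bounds for one proxy.

### 1.1 Our Setting and Contribution

A proxy, called a *dRep*, advertises a complete approval ballot. A voter delegates if, on the proposals she knows, her agreements with this ballot outnumber her disagreements by at least $k$. The outcome is compared with the proposal $o$ that would win under full information. A set of voters is *coherent* if its members know the same proposals.

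The main result of Amanatidis et al. for a single dRep has a negative and a positive part.

- **Limitation** (their Theorem 2). For every $k>0$, the approximation ratio is $\Omega(n)$.
- **Potential** (their Theorem 3). A ratio of $\min\{n,\frac{3n(k+2)}{2|S|}\}$ is achievable, where $S$ is a largest coherent set.

Most of the work lies in the positive part. Its proof first separates the instances on which direct voting is good enough. An induction then isolates the voters who reject $k$ fixed proposals. This reduces the problem to $k=0$, which is settled by a second candidate dRep, a covering lemma and a further case analysis.

**Our Results.** We prove the positive part (Theorem 2) with one fixed dRep, who approves only $o$. Apart from the inert voters of Definition 2, a voter who declines this dRep must approve at least a $1/(k+2)$ fraction of the other proposals she knows. Her refusal therefore supplies votes to those proposals, and counting these votes finishes the proof. There is no induction, no reduction to $k=0$ and no comparison with direct voting. The constant improves from $3(k+2)/2$ to $k+3$.

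Theorem 2 assumes that $S$ has no inert voter. This assumption is absent from the original statement, which is false without it (Proposition 3). The assumption holds whenever the voters of $S$ do not know $o$, or know at least $k+2$ proposals, or each approve something they know.

The counterexample is built on a short proof of the negative part for all $k>0$ (Theorem 1). Our count also gives the two other single-dRep guarantees of Amanatidis et al., one of them under a similar proviso (Section 3.1), and the exact ratio on coherent instances for $k\ge1$ (Section 3.2). We do not treat their results on several dReps or on computational hardness.

### 1.2 Related Work

The closest work is that of Amanatidis et al. (2023), and we know of no other proof of their upper bound. Our theorem references and corrections concern its arXiv version; we have not seen the 2026 version cited by Dargaj et al. (2026). Besides the model, we borrow three ingredients from it:

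- the dRep who approves only $o$, which they call `dRep0`;
- the averaging of approvals over proposals, which occurs for $k=0$ in one case of the proof of their Theorem 14;
- the use of incompatible pairs of voters for the lower bound.

Our contribution to the upper bound is to apply the averaging, for all $k$ at once, to the votes actually cast after delegation.

Counts of this kind go back at least to Wagner (1983, 1984), who bounded the number of voters that can disagree with many strongly supported decisions. Fritsch and Wattenhofer (2022) study ballots that win majority support under a similar agreement rule. Dargaj et al. (2026) classify the complexity of attracting voters under an agreement threshold; their objective is representation rather than the quality of the winner.

## 2 Election Framework and Definitions

We use the model of Amanatidis et al. (2023) with at most one dRep.

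**Proposals and Voters.** There is a set $C$ of proposals and a set $N$ of $n$ voters. Integer weights are represented by copying voters. Voter $i$ has intrinsic preferences $v_i\in\{0,1\}^C$, where $1$ means approval, but *sees* only the proposals in her revealed set $R_i\subseteq C$. Let $m_i=|R_i|$. Her approval or rejection of a proposal is *open* if she sees that proposal.

The intrinsic score of a proposal $j$ is $sc(j)=\sum_{i\in N}v_i(j)$. We fix a proposal $o$ of maximum intrinsic score and write $\mathrm{opt}=sc(o)$. We assume $\mathrm{opt}\ge1$, since otherwise every outcome is optimal.

**Delegation.** The dRep knows the instance and advertises a type $t\in\{0,1\}^C$. Let $d(i,t)$ be the number of proposals in $R_i$ on which $t$ and $v_i$ differ. The instance specifies an integer $k$ with $0\le k\le m_i$ for all $i$. Voter $i$ delegates if $d(i,t)\le\lfloor(m_i-k)/2\rfloor$ and votes directly otherwise. Equivalently,

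$$
i\text{ votes directly}\iff m_i\le k+2\,d(i,t)-1. \tag{1}
$$

In particular, a voter with $m_i\le k+1$ delegates only on *exact agreement*, that is, when $d(i,t)=0$. The case $k=0$ is called *majority agreement*.

**Winners.** A delegating voter gives one vote to each proposal approved by $t$. A direct voter gives one vote to each proposal she openly approves. The proposal $w$ with the most votes wins, with ties broken in favor of higher intrinsic score. The dRep *achieves ratio* $\rho$ if $sc(w)\ge \mathrm{opt}/\rho$.

**Definition 1.** A set of voters is *coherent* if all its members have the same revealed set. An instance is coherent if $N$ is.

The next notion is the only one we add to the model.

**Definition 2.** Voter $i$ is *inert* if $m_i\le k+1$, $o\in R_i$, and she rejects every proposal in $R_i$.

An inert voter never delegates to a dRep who approves $o$, and her own ballot approves nothing.

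## 3 Theoretical Findings

We begin with the lower bound. The two voters in each of our pairs differ only with respect to $o$.

**Theorem 1.** For every $k\ge1$ and every even $n\ge6$, there is an instance with $n$ voters on which a single dRep cannot achieve a ratio below $n/4$.

*Proof.* Let $q=n/2$. The proposals are $o,1,\dots,q$ and $k-1$ fillers. Each $j\in\{1,\dots,q\}$ has two voters:

- a *fan*, who approves only $j$ and $o$, and sees $j$ and the fillers;
- a *critic*, who approves only $j$, and sees $j$, $o$ and the fillers.

Thus $sc(o)=q$ and all other intrinsic scores are at most $2$, so it suffices to show that $o$ loses. Every voter delegates only on exact agreement.

The fan of proposal $1$ gives it a vote whether or not she delegates, so $o$ loses if it gets no vote. If $o$ gets a vote, that vote comes from a delegating fan, say the fan of $j$. Then $t(o)=t(j)=1$, and the critic of $j$ votes directly. Hence $j$ gets all the delegated votes and one more, while $o$ gets only the delegated votes. ∎

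For the upper bounds, let $t^*$ be the dRep who approves $o$ and nothing else, and let $w$ be the winner in the presence of $t^*$. All our guarantees come from the following count.

**Lemma 1.** Let $S\subseteq N$, $Y\subseteq C$ and $c>0$. Suppose that every direct voter in $S$ openly approves at least $\max\{1,|Y|/c\}$ proposals of $Y$. Then

$$
w=o\qquad\text{or}\qquad sc(w)\ge\frac{|S|}{c+1}.
$$

Moreover, $t^*$ achieves ratio $n$ on every instance.

*Proof.* Suppose $w\ne o$, and let $W$ be the number of votes for $w$. Since $t^*$ rejects $w$, these votes are all open approvals, so $W\le sc(w)$.

No proposal gets more than $W$ votes. As $o$ gets every delegated vote, at most $W$ voters of $S$ delegate. If $u>0$ voters of $S$ vote directly, then $Y\neq\emptyset$, and counting the votes cast for proposals of $Y$ gives $u|Y|/c\le |Y|W$. So $u\le cW$, and

$$
|S|\le W+cW\le(c+1)\,sc(w).
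$$

For the last assertion, if $W\ge1$ then $sc(w)\ge1\ge\mathrm{opt}/n$. If $W=0$, all proposals tie and $sc(w)=\mathrm{opt}$. ∎

**Theorem 2.** Let $k\ge0$, and let $S$ be a nonempty coherent set with no inert voter. Then $w=o$ or $sc(w)\ge|S|/(k+3)$. Consequently, $t^*$ achieves ratio

$$
\min\Big\{n,\frac{(k+3)\,n}{|S|}\Big\}\le\min\Big\{n,\frac{3n(k+2)}{2|S|}\Big\}.
$$

*Proof.* Let $Y$ consist of the proposals other than $o$ that the voters of $S$ see. Consider a direct voter $i\in S$ who approves $a$ proposals of $Y$. Put $\varepsilon=1$ if she openly rejects $o$, and $\varepsilon=0$ otherwise. Then $d(i,t^*)=a+\varepsilon$, and (1) gives

$$
|Y|+\varepsilon\le m_i\le k+2a+2\varepsilon-1 .
$$

If $a=0$, then $m_i\ge k$ forces $\varepsilon=1$ and $m_i\le k+1$, so $i$ would be inert. Hence $a\ge1$ and

$$
|Y|\le k+2a\le(k+2)\,a.
$$

Apply Lemma 1 with $c=k+2$. The ratio follows because $\mathrm{opt}\le n$. ∎

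Every subset of a coherent set is coherent. Theorem 2 therefore applies to *every* instance if $S$ is taken to be a largest coherent set of non-inert voters. On coherent instances, inert voters cost nothing.

**Corollary 1.** On every coherent instance, $t^*$ achieves ratio $k+3$. In particular, it achieves ratio $3$ for majority agreement.

*Proof.* Apply Theorem 2 to the voters who intrinsically approve $o$. There are $\mathrm{opt}$ of them, and none is inert. ∎

On general instances, inert voters cannot be counted in $|S|$, whichever dRep is used.

**Proposition 3.** For every $k\ge1$, there is an instance on which no single dRep achieves ratio $\frac{3n(k+2)}{2|S|}$, where $S$ is a largest coherent set.

*Proof.* Take the instance of Theorem 1 with $q>9(k+2)$. Add $q$ voters who approve nothing and see the same $k+1$ proposals as the critic of proposal $1$. Like the critics, they openly reject $o$ and require exact agreement, so they never give $o$ a vote. The proof of Theorem 1 applies unchanged, and no ratio below $q/2$ is achievable. However, $n=3q$ and $|S|\ge q$, so

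$$
\frac{3n(k+2)}{2|S|}\le\frac{9(k+2)}2<\frac q2. \qquad ∎
$$

The gap in the original proof is in its last step, which applies a lemma about coherent instances to a coherent subset $S$. That lemma sets aside the case where $o$ is revealed, because direct voting then elects $o$. This is true when $S=N$, but can fail for a proper subset.

### 3.1 Beyond Coherent Sets

Lemma 1 makes no use of coherence, so other choices of $Y$ give further bounds. Following Amanatidis et al., call $S$ *$(x,\delta)$-coherent* if there is a *common set* $X\subseteq C$ with $|X|\ge x$ such that $X\subseteq R_i$ and $|R_i\setminus X|\le\delta$ for all $i\in S$.

**Theorem 4.** Let $\delta\ge0$ be an integer, and let $S$ be a nonempty $(k+\delta,\delta)$-coherent set with common set $X$. Suppose that $o\notin X$ or that every voter of $S$ approves $o$. Put $L=\max\{3,k+\delta+2\}$. Then $w=o$ or $sc(w)\ge|S|/L$. Consequently, $t^*$ achieves ratio $\min\{n,Ln/|S|\}$.

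*Proof.* Let $Y=X\setminus\{o\}$. Consider a direct voter $i\in S$ who approves $a$ proposals of $Y$ and sees $e\le\delta$ proposals outside $X$. Then $m_i=|X|+e$ and $d(i,t^*)\le a+e$, so (1) gives

$$
|X|\le k+\delta-1+2a.
$$

Since $|X|\ge k+\delta$, we have $a\ge1$. Hence $|Y|\le|X|\le\max\{2,k+\delta+1\}\,a$. Apply Lemma 1 with $c=L-1$. ∎

As $L\le3(k+\delta+2)/2$, this gives the bound $\min\{n,\frac{3n(k+\delta+2)}{2|S|}\}$ of their Theorem 12 under our hypothesis on $o$. Some hypothesis is again needed. The voters added in Proposition 3 form a $(k+1,1)$-coherent set, so that instance violates the unrestricted bound for $\delta=1$ once $q>9(k+3)$.

Their Theorem 14 follows with no added hypothesis.

**Theorem 5.** Let $k=0$, $\alpha=|\bigcup_{i\in N}R_i|$ and $\beta=\min_{i\in N}m_i$. Then $t^*$ achieves ratio $\min\{n,1+2\alpha/\beta\}\le\min\{n,3\alpha/\beta\}$, where $\alpha/\beta$ is read as $\infty$ if $\beta=0$.

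*Proof.* By the last assertion of Lemma 1, we may assume $\beta\ge1$. Let $S$ be the set of the $\mathrm{opt}$ voters who approve $o$, and let $Y=(\bigcup_iR_i)\setminus\{o\}$. A direct voter $i\in S$ openly approves $d(i,t^*)$ proposals of $Y$, and $d(i,t^*)>m_i/2\ge\beta/2$ by (1). Since $|Y|\le\alpha$, Lemma 1 applies with $c=2\alpha/\beta$. ∎

### 3.2 The Exact Ratio on Coherent Instances

On coherent instances with $k\ge1$, no choice of dRep improves on $t^*$ in the worst case.

**Theorem 6.** Let $k\ge1$. On every coherent instance, $t^*$ achieves ratio $k+2$. For every $\rho<k+2$, there is a coherent instance on which no single dRep achieves ratio $\rho$.

*Proof.* For the upper bound, apply Theorem 4 with $\delta=0$ to the $\mathrm{opt}$ voters who approve $o$.

For the lower bound, let $C=R\cup\{o\}$ with $|R|=k+1$ and $o\notin R$. Every voter approves $o$ and sees exactly $R$. For an integer $q\geq1$, the preferences on $R$ are as follows:

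- $q$ voters approve nothing;
- for each $j\in R$, another $q$ voters approve only $j$;
- one voter approves all of $R$.

Thus $\mathrm{opt}=(k+2)q+1$, and $sc(j)=q+1$ for each $j\in R$.

Delegation requires exact agreement, so each $j\in R$ gets exactly $q+1$ votes whatever the dRep advertises. The listed ballots are distinct because $|R|\ge2$. Hence at most $q$ voters delegate, and $o$ loses. The ratio is $\frac{(k+2)q+1}{q+1}$, which tends to $k+2$ as $q$ grows. ∎

## 4 Discussion and Future Directions

All the upper bounds above rest on one property of $t^*$: it never adds a vote to a proposal other than $o$. The intrinsic score of any other winner therefore bounds both the number of delegations and the number of direct votes for each proposal. The dRep needs to know only which proposal is optimal, and favorable tie-breaking is used only for the fallback ratio $n$.

For majority agreement on coherent instances, the best ratio still lies between the lower bound $1.6$ of Amanatidis et al. and $3$. It would also be useful to have a comparably short argument for several dReps. There the dReps endorse proposals other than $o$, so the first step of Lemma 1 is no longer available.
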